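# Multiplier Selection and Exact Rates for the Rounded Weighted-ℓ₁ Primal–Dual Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the primal–dual penalty method of Burachik, Kaya and Price with the normalized step used in its implementation. Unless the method stops, its penalty weights are unbounded, so the known dual convergence theorem does not apply. We determine the limits of the associated multiplier estimates. For a convex program on a compact set that has Lagrange multipliers, none of them zero, the estimates converge to the multiplier $\lambda^*$ of least $\ell_{4/3}$-norm. The duality gap at iteration $k$ is asymptotic to $\|\lambda^*\|_{4/3}^2w_k/(2k)$, where $w_k$ is the rounding width, and no weights of the same norm do asymptotically better. For nonconvex problems satisfying two one-sided sensitivity estimates, a min–max problem gives the exact rate and a selection rule for the limiting solutions and multipliers. This holds outside a set of iterations of density zero, which is empty under a second-order condition. Finally, the $\ell_{4/3}$ law survives without global minimization. It holds for asymptotically stationary iterates of a $C^1$ problem that converge to a feasible point satisfying the constant rank condition, provided the objective has nonzero gradient there.

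**Key words:** Nonconvex optimization; Penalty function methods; Primal–dual methods; Lagrange multipliers; Dual convergence; Constant rank condition.

**Mathematical Subject Classification:** 49M29; 90C26; 90C31

## 1 Introduction

Consider the problem

$$(P)\qquad \text{minimize } f(x)\ \text{ subject to }\ x\in X,\quad h(x)=0,\quad g(x)\le 0 .$$

Here $X$ is a compact metric space, $f:X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, and $h:X\to\mathbb R^m$, $g:X\to\mathbb R^r$ are continuous. We assume that the optimal value $M_P$ is finite, and we denote the solution set by $S^*$.

Burachik, Kaya and Price [6] give each of the $n:=m+r$ constraints its own weight, and round the kink of the $\ell_1$ penalty over a width $w_k$. Their method alternates between global minimization of the resulting Lagrangian and a supergradient step on the weight vector $z^k$. Their main result [6, Theorem 4.1] shows that the primal iterates accumulate only at solutions and that the dual values increase to $M_P$. It also shows that $(z^k)$ converges to a dual solution *if it is bounded*. Dolgopolik studied related updates for exact penalties with vector parameters [7], and strengthened the convergence theory by means of a theorem that allows inexact global minimization and noncompact spaces [8]. The dual conclusion of that theorem again concerns limit points of the parameters.

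The implementation in [6] uses steps of unit length. The coordinate sum of $z^k$ then grows by at least one per iteration, so an infinite run has no dual limit point. In addition, that implementation uses a local solver, whereas the theory asks for global minimizers. We study this unit-step method, with three aims.

1. *Prove dual convergence although the weights diverge.* For a convex program with multipliers, none of them zero, the multiplier estimates converge to the multiplier $\lambda^*$ of least $\ell_{4/3}$-norm. The limit does not depend on the initial weights or on the rounding widths. If there is no multiplier, the estimates tend to infinity in norm (Corollary 4.2).

2. *Find the exact rate and the solutions that the method can approach.* Under Assumptions (A1) and (A2) of Section 3, both are governed by the problem
$$\min_{a\ge0,\ \|a\|_2\le1}\ \sup_{x\in S^*}\ \min_{\lambda\in\Lambda(x)}\ \sum_{i=1}^n\frac{\lambda_i^2}{a_i},$$
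where $\Lambda(x)$ is the multiplier set at $x$ (Theorem 4.1). The assumptions cover the convex programs above, and smooth problems under constant rank or second-order conditions. A set of iterations of density zero is excluded in general, but not in the convex and second-order cases.

3. *Remove global minimization.* Suppose the data are $C^1$, the gradients of the subproblems at the iterates tend to zero, and the iterates converge to a feasible point with $\nabla f\ne0$ that satisfies the constant rank condition. Then the whole sequence of estimates converges to the multiplier of least $\ell_{4/3}$-norm (Theorem 4.2).

We do not treat the second step size of [6], or its optional deflection term, which the implementation sets to zero.

For convex penalty schemes with one scalar parameter, it is known that the scheme selects a particular multiplier [1, 4]. The quadratic penalty, for instance, selects the one of least Euclidean norm. Here the weights are generated by the method, and this feedback changes the selected multiplier. To our knowledge, neither the $\ell_{4/3}$ law nor the exact rates have been obtained before.

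We use several existing ideas. Lemma 4.1(b) adapts the perceptron-type argument of Ji, Dudík, Schapire and Telgarsky [10], who compare gradient descent with the regularization path for smooth classification losses. Our assumptions are modelled on the classical max–min formula for the derivative of the optimal value [5, 9]. Boundedness of penalty multiplier estimates under weak constraint qualifications is known [2], and the first step of the proof of Theorem 4.2 is an argument of that kind.

Section 2 collects the tools. Section 3 introduces the min–max problem, verifies the assumptions and estimates the duality gap. Section 4 contains the convergence theorems, Section 5 gives examples, and Section 6 concludes.

## 2 Basic Facts, Definitions and Assumptions

Absolute values, powers, quotients and inequalities of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $B:=\{a\in\mathbb R^n_+:\|a\|\le1\}$. The relation $\alpha_k\sim\beta_k$ means $\alpha_k/\beta_k\to1$. A set $E\subset\mathbb N$ has *density zero* if it contains $o(k)$ of the first $k$ integers.

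**Definition 2.1** For $w>0$, let $\eta(t,w):=t^2/(2w)$ if $|t|<w$, and $\eta(t,w):=|t|-w/2$ otherwise. Put
$$F(x):=(h(x),g(x)),\qquad c(x):=(h(x),[g(x)]_+),\qquad p_i(x,w):=\eta(c_i(x),w).$$
For $z\in\mathbb R^n_+$, the Lagrangian of [6], its dual function and the duality gap are
$$L_w(x,z):=f(x)+\langle z,p(x,w)\rangle,\qquad q_w(z):=\min_{x\in X}L_w(x,z),\qquad \Delta_w(z):=M_P-q_w(z)\ge0 .$$

The function $\eta$ is strictly increasing in $|t|$ and nonincreasing in $w$. Its derivative in $t$ is $\eta'(t,w)=t/\max\{w,|t|\}$.

**Lemma 2.1** *Let $t\in\mathbb R$ and $w,z>0$.*

*(a) $t^2/(2\max\{w,|t|\})\le\eta(t,w)\le t^2/(2w)$.*

*(b) If $|\ell|\le z$ and $\mu:=z\eta'(t,w)$, then*
$$\ell t\le z\eta(t,w)+\frac{w\ell^2}{2z}-\frac{w(\mu-\ell)^2}{2z},$$
*with equality when $\ell=\mu$.*

**Proof** Part (a) is immediate from the definition. For (b), note that $z\eta(t,w)=\mu t-w\mu^2/(2z)$. The right side minus the left side therefore equals $(\mu-\ell)(t-w\mu/z)$. The second factor vanishes if $|t|\le w$. Otherwise $|\mu|=z$, and both factors have the sign of $t$ or vanish. □

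**Remark 2.1** Suppose $f(x^l)+\rho_l\,\eta(\|c(x^l)\|_\infty,w)\le M_P$ for some $x^l\in X$, a fixed $w>0$ and $\rho_l\to\infty$. Since $f$ is bounded below, $c(x^l)\to0$. By lower semicontinuity, every accumulation point of $(x^l)$ lies in $S^*$.

**Definition 2.2** For $\lambda\in\mathbb R^n$ and $a\in\mathbb R^n_+$, let $Q(\lambda,a):=\sum_i\lambda_i^2/a_i$, with $0/0:=0$ and $t/0:=\infty$ for $t>0$. For $\lambda\neq0$, let
$$a(\lambda):=|\lambda|^{2/3}/\|\lambda\|_{4/3}^{2/3}.$$
The *least element* of a nonempty closed convex set in $\mathbb R^n$ is its unique element of least $\ell_{4/3}$-norm.

The function $Q$ is jointly convex and lower semicontinuous, and $Q(\lambda,a)\ge\|\lambda\|^2/\|a\|_\infty$ for $a\ne0$.

**Lemma 2.2** *For $a\in B$ we have $Q(\lambda,a)\ge\|\lambda\|_{4/3}^2$. If $\lambda\ne0$, then $a(\lambda)$ is a unit vector at which equality holds.*

**Proof** If $Q(\lambda,a)$ is finite, Hölder's inequality gives $\sum_i|\lambda_i|^{4/3}\le Q(\lambda,a)^{2/3}\|a\|^{2/3}$. The second claim follows by substitution. □

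### 2.1 Smooth constraints

Let the data be $C^1$ near a feasible point $x^*\in\mathbb R^d$, and put $\mathcal A:=\{i:F_i(x^*)=0\}$. The *KKT set* at $x^*$ consists of the vectors $\lambda\in\mathbb R^m\times\mathbb R^r_+$ that are supported in $\mathcal A$ and satisfy $\nabla f(x^*)+\sum_i\lambda_i\nabla F_i(x^*)=0$.

The *constant rank condition* (CRCQ) holds at $x^*$ if every subfamily of $(\nabla F_i)_{i\in\mathcal A}$ has constant rank near $x^*$. It holds for affine constraints and for linearly independent active gradients.

For $C^2$ data, the *second-order sufficient condition* (SOSC) holds at a KKT pair $(x^*,\lambda)$ if $\nabla^2(f+\langle\lambda,F\rangle)(x^*)$ is positive on the nonzero vectors of the critical cone. This cone consists of the $v$ with $\langle\nabla F_i(x^*),v\rangle\le0$ for all $i\in\mathcal A$, with equality whenever $i\le m$ or $\lambda_i>0$.

We use two published facts.

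* Under CRCQ, a local minimizer has a nonempty KKT set [9]. If the constraints are $C^2$, CRCQ also gives an error bound: near $x^*$, the distance from $x$ to the feasible set is at most a constant times $\|c(x)\|$ [3, 9].
* A nonzero vector of a subspace of $\mathbb R^n$ is *elementary* if its support is minimal. Every nonzero $\mu$ in the subspace is a sum of elementary vectors $\nu$ that *conform* to $\mu$, meaning that $\nu_i\mu_i>0$ whenever $\nu_i\ne0$ [12].

We apply the second fact to
$$\mathcal N(x^*):=\Big\{\mu\in\mathbb R^n:\ \operatorname{supp}\mu\subset\mathcal A,\ \sum_i\mu_i\nabla F_i(x^*)=0\Big\}.$$

**Lemma 2.3** *Let CRCQ hold at $x^*$, and let $\nu\in\mathcal N(x^*)$ be elementary with support $C$. For every $\varepsilon>0$, all $x$ near $x^*$ satisfy*
$$|\langle\nu,F(x)\rangle|\le\varepsilon\|F_C(x)\|_1 .$$

**Proof** Fix $i_0\in C$ and let $C':=C\setminus\{i_0\}$. By minimality, the gradients indexed by $C'$ are independent at $x^*$. By CRCQ, those indexed by $C$ have rank $|C'|$ near $x^*$. If $C'=\emptyset$, then $F_{i_0}$ vanishes near $x^*$. Otherwise the constant rank theorem gives $F_{i_0}=\Phi(F_{C'})$ near $x^*$, where $\Phi$ is $C^1$ and $\Phi(0)=0$. Differentiation at $x^*$ yields $\nabla\Phi(0)=-\nu_{C'}/\nu_{i_0}$. Hence
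$$\langle\nu,F\rangle=\nu_{i_0}\big(\Phi(F_{C'})-\langle\nabla\Phi(0),F_{C'}\rangle\big),$$
and the claim follows from the differentiability of $\Phi$. □

## 3 Primal–Dual Setting

We return to the general problem (P). For $y\in\mathbb R^n_+$, let
$$\varphi(y):=M_P-\min\{f(x):x\in X,\ |c(x)|\le y\}$$
be the gain from relaxing the constraints by $y$. Lemma 2.1(a) gives
$$\Delta_w(z)\ge\varphi(y)-\langle z,y^2\rangle/(2w).\tag{1}$$

Suppose that a nonempty closed convex set $\Lambda(x)\subset\mathbb R^m\times\mathbb R^r_+$ is given for each $x\in S^*$. In the applications, it is the set of Lagrange multipliers at $x$.

**Assumption (A1)** The number $D:=\sup_{x\in S^*}\operatorname{dist}(0,\Lambda(x))$ is positive and finite, and
$$\liminf_{t\downarrow0}\frac{\varphi(ty)}t\ge\inf_{\lambda\in\Lambda(x)}\langle|\lambda|,y\rangle\qquad\text{for all }x\in S^*,\ y\in\mathbb R^n_{++}.\tag{2}$$

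**Definition 3.1** For $x\in S^*$ and $a\in\mathbb R^n_+$, let
$$V(x,a):=\inf_{\lambda\in\Lambda(x)}Q(\lambda,a),\qquad V(a):=\sup_{x\in S^*}V(x,a),\qquad V^*:=\inf_{a\in B}V(a).$$

**Lemma 3.1** *Under (A1), $0<V^*<\infty$, and $V$ has a unique minimizer $\bar a$ on $B$, with $\|\bar a\|=1$. For each $x\in S^*$, the function $Q(\cdot,\bar a)$ has a unique minimizer $\bar\lambda(x)$ on $\Lambda(x)$. It vanishes outside $\operatorname{supp}\bar a$.*

**Proof** The function $Q$ is jointly convex, lower semicontinuous, and coercive in $\lambda$ uniformly for bounded $a$. Hence $V(x,\cdot)$ and $V$ are convex and lower semicontinuous. On $B$ we have $V\ge D^2$, and $V(\mathbf 1/\sqrt n)=\sqrt nD^2$. So $V^*$ is positive, finite and attained.

Since $V(ta)=V(a)/t$, all minimizers are unit vectors. They form a convex set, so there is only one. Finally, $V(x,\bar a)<\infty$, and $Q(\cdot,\bar a)$ is coercive and strictly convex on the subspace where it is finite. □

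The second assumption has a weak and a strong form. It involves only the multipliers $\bar\lambda(x^*)$.

**Assumption (A2)** For every $x^*\in S^*$ and $\varepsilon>0$, all $x\in X$ near $x^*$ satisfy
$$M_P-f(x)\le\langle\bar\lambda(x^*),c(x)\rangle+\varepsilon\|c(x)\|.$$

**Assumption (A2⁺)** For every $x^*\in S^*$ there is $K\ge0$ such that all $x\in X$ near $x^*$ satisfy
$$M_P-f(x)\le\langle\bar\lambda(x^*),c(x)\rangle+K\|c(x)\|^2.$$

### 3.1 Problems that satisfy the assumptions

We call (P) *convex* if $X$ is a compact convex subset of a normed space, $f$ and the $g_j$ are convex, and $h$ is affine. Its multiplier set is
$$\Lambda:=\{\lambda\in\mathbb R^m\times\mathbb R^r_+:\ f+\langle\lambda,F\rangle\ge M_P\text{ on }X\}.$$

**Proposition 3.1** *If (P) is convex, $\Lambda\ne\emptyset$ and $0\notin\Lambda$, then (A1) and (A2⁺) hold with $\Lambda(x):=\Lambda$.*

**Proof** Since $\langle\lambda,F\rangle\le\langle\lambda,c\rangle$ for $\lambda\in\Lambda$, (A2⁺) holds with $K=0$. It remains to prove (2).

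Any $x^*\in S^*$ is a Slater point for the convex constraints $|h_i|\le ty_i$ and $g_j\le ty_{m+j}$. Lagrange duality [11, Section 8.3] gives $\lambda^t\in\mathbb R^m\times\mathbb R^r_+$ such that
$$f+\langle\lambda^t,F\rangle-t\langle|\lambda^t|,y\rangle\ge M_P-\varphi(ty)\quad\text{on }X.$$
Evaluation at $x^*$ gives $\langle|\lambda^t|,y\rangle\le\varphi(ty)/t$. If the lower limit in (2) is finite, then $\lambda^t$ is bounded along a sequence that realizes it. By the displayed inequality, its accumulation points belong to $\Lambda$. This proves (2). □

**Proposition 3.2** *Let $X\subset\mathbb R^d$ and $S^*\subset\operatorname{int}X$. Suppose that the data are $C^2$ near $S^*$ and that $\nabla f$ is not identically zero on $S^*$. Let $\Lambda(x)$ be the KKT set at $x$.*

*(i) If CRCQ holds at every solution, then (A1) and (A2) hold.*

*(ii) If $S^*$ is finite and every $\Lambda(x)$ is nonempty, then (A1) holds. If also SOSC holds at $(x,\bar\lambda(x))$ for every $x\in S^*$, then (A2⁺) holds.*

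**Proof** In both cases the KKT sets are nonempty and $D>0$. Fix $x^*\in S^*$ and $y\in\mathbb R^n_{++}$. Linear programming duality gives a vector $v$ such that
$$|\langle\nabla F_i(x^*),v\rangle|\le y_i\ \ (i\le m),\qquad \langle\nabla F_i(x^*),v\rangle\le y_i\ \ (i\in\mathcal A,\ i>m),$$
and $-\langle\nabla f(x^*),v\rangle=\min_{\lambda\in\Lambda(x^*)}\langle|\lambda|,y\rangle$. For $\theta\in(0,1)$ and small $t$ we have $|c(x^*+t\theta v)|\le ty$. Letting $t\downarrow0$ and then $\theta\uparrow1$ proves (2).

Now fix $\lambda\in\Lambda(x^*)$, and put $\mathcal L:=f+\langle\lambda,F\rangle$ and $s(x):=\sum_{i>m}\lambda_i[-F_i(x)]_+$. Then
$$f+\langle\lambda,c\rangle=\mathcal L+s,\qquad\mathcal L(x^*)=M_P,\qquad\nabla\mathcal L(x^*)=0.\tag{3}$$

(i) Turn the inequalities with $\lambda_i>0$ into equalities. The new system still satisfies CRCQ. By the error bound, for $x$ near $x^*$ it has a solution $\hat x\in X$ with $\|x-\hat x\|=O(\|c(x)\|+s(x))$. Since $\mathcal L(\hat x)=f(\hat x)\ge M_P$ and $\nabla\mathcal L(x^*)=0$, we obtain
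$$\mathcal L(x)\ge M_P-\varepsilon(\|c(x)\|+s(x))$$
near $x^*$, for any given $\varepsilon\in(0,1)$. By (3), the inequality in (A2) holds for every $\lambda\in\Lambda(x^*)$. Covering $S^*$ by finitely many such neighbourhoods gives $\varphi(t\mathbf 1)=O(t)$, and then (2) gives $D<\infty$.

(ii) Here $D<\infty$ because $S^*$ is finite. The rest is the classical argument for augmented Lagrangians; see [13]. Take $\lambda=\bar\lambda(x^*)$. If (A2⁺) fails, there are $x^l\to x^*$ with
$$\mathcal L(x^l)-M_P+s(x^l)+l\|c(x^l)\|^2<0.$$
Let $t_l:=\|x^l-x^*\|>0$, and assume that $(x^l-x^*)/t_l\to v$. Since $\mathcal L(x^l)-M_P=O(t_l^2)$, both $c(x^l)$ and $s(x^l)$ are $o(t_l)$. Thus $v$ is a unit vector in the critical cone. The displayed inequality also gives $\langle v,\nabla^2\mathcal L(x^*)v\rangle\le0$, which contradicts SOSC. □

### 3.2 Estimates of the duality gap

**Lemma 3.2** *Assume (A1). Let $R_k\to\infty$, $0<w_k\le w_1$ and $\tau_k:=w_k/R_k$.*

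*(a) If $\zeta^k\in\mathbb R^n_+$ and $\zeta^k/R_k\to a$, then $\liminf_k\Delta_{w_k}(\zeta^k)/\tau_k\ge V(a)/2$.*

*(b) If (A2) holds, $\varepsilon>0$ and $b:=\bar a+\varepsilon\mathbf 1$, then $\limsup_k\Delta_{w_k}(R_kb)/\tau_k\le V^*/(2+2\varepsilon)$.*

**Proof** (a) Fix $x\in S^*$ and $\varepsilon,\delta>0$. Let $b:=a+\varepsilon\mathbf 1$, and let $\ell$ minimize $Q(\cdot,b)$ on $\Lambda(x)$. Optimality gives $\langle\ell/b,\lambda\rangle\ge V(x,b)$ for all $\lambda\in\Lambda(x)$. Hence, for $y:=|\ell|/b+\delta\mathbf 1$, the right side of (2) is at least $V(x,b)$. Applying (1) at $\tau_ky$, we get
$$\liminf_k\Delta_{w_k}(\zeta^k)/\tau_k\ge V(x,b)-\langle b,y^2\rangle/2 .$$
As $\delta\downarrow0$, the right side tends to $V(x,b)/2$. Let $\varepsilon\downarrow0$, use lower semicontinuity, and take the supremum over $x$.

(b) Let $\tilde x_k$ minimize $L_{w_k}(\cdot,R_kb)$. Pass to a subsequence that realizes the upper limit and along which $\tilde x_k\to x^*$. By Remark 2.1, $x^*\in S^*$. Put $\ell:=\bar\lambda(x^*)$ and fix $\delta>0$. For large $k$, (A2) and Lemma 2.1(b) give
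$$\Delta_{w_k}(R_kb)\le\sum_i\Big[(|\ell_i|+\delta)|c_i(\tilde x_k)|-R_kb_i\,\eta(c_i(\tilde x_k),w_k)\Big]\le\frac{\tau_k}2Q(|\ell|+\delta\mathbf 1,b).$$
Let $\delta\downarrow0$. Since $b\ge(1+\varepsilon)\bar a$, we have $Q(\ell,b)\le V(x^*,\bar a)/(1+\varepsilon)\le V^*/(1+\varepsilon)$. □

## 4 The Primal–Dual Algorithm and Its Limits

### 4.1 The algorithm

Fix $z^1\in\mathbb R^n_{++}$ and any nonincreasing sequence of positive widths $(w_k)$. Write $L_k$, $q_k$ and $\Delta_k$ for $L_{w_k}$, $q_{w_k}$ and $\Delta_{w_k}$. Iteration $k$ consists of two steps.

**Step 1** Compute a point $x_k$ from the subproblem $\min_xL_k(x,z^k)$, and put $p^k:=p(x_k,w_k)$. Stop if $p^k=0$.

**Step 2** Set $z^{k+1}:=z^k+p^k/\|p^k\|$.

When $x_k$ is a global minimizer, this is the algorithm of [6, Section 4.1] with step size (a) and $d^k=0$.

**Definition 4.1** The *multiplier estimate* $\lambda^k\in\mathbb R^m\times\mathbb R^r_+$ is given by
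$$\lambda^k_i:=z_i^k\,\eta'(c_i(x_k),w_k).$$
We also write $R_k:=\|z^k\|$, $a^k:=z^k/R_k$ and $\tau_k:=w_k/R_k$. We let $i(k)$ be an index at which $|c_i(x_k)|$, and hence $p^k_i$, is largest.

For smooth data, $\nabla_xL_k(x_k,z^k)=\nabla f(x_k)+\sum_i\lambda_i^k\nabla F_i(x_k)$. In general,
$$|\lambda_i^k|<z_i^k\quad\Longrightarrow\quad|c_i(x_k)|<w_k,\quad c_i(x_k)=\frac{\tau_k\lambda_i^k}{a_i^k},\quad p_i^k=\frac{c_i(x_k)^2}{2w_k}.\tag{4}$$

The next lemma does not depend on how the points $x_k$ are chosen.

**Lemma 4.1** *Suppose that the algorithm does not stop. Let $a\in\mathbb R^n_+$ be a unit vector with support $I$, and let $E_0:=\{k:i(k)\notin I\}$.*

*(a) $(k-1)/\sqrt n\le R_k\le R_1+k-1$, and $z^k_{i(k)}\to\infty$.*

*(b) Suppose that, for each $\varepsilon>0$, $\langle p^k,a^k\rangle\le\langle p^k,a+\varepsilon\mathbf 1\rangle$ for all large $k$. Then $a^k\to a$.*

*(c) If $a^k\to a$, then $E_0$ has density zero.*

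*(d) If $a^k\to a=a(\lambda^*)$ for some $\lambda^*\neq0$, and $\lambda^k\to\lambda^*$ along $k\notin E_0$, then $z^k/k\to a$.*

**Proof** Let $e^k:=p^k/\|p^k\|$, and let $J$ be the complement of $I$.

(a) We have $e^k\ge0$, $\|e^k\|_1\ge\|e^k\|=1$ and $e^k_{i(k)}\ge1/\sqrt n$. The first two facts give the bounds on $R_k$. By the third, for each $Z$ only finitely many $k$ satisfy $z^k_{i(k)}\le Z$.

(b) From $R_{k+1}^2=R_k^2+2R_k\langle a^k,e^k\rangle+1$ we obtain, for large $k$,
$$R_{k+1}\le R_k+\langle a^k,e^k\rangle+\frac1{2R_k}\le R_k+\langle a+\varepsilon\mathbf 1,z^{k+1}-z^k\rangle+\frac1{2R_k}.$$
Summation and (a) give $R_k\le\langle a+\varepsilon\mathbf 1,z^k\rangle+O(\log k)$. Hence $\liminf\langle a,a^k\rangle\ge1-\varepsilon\sqrt n$ for every $\varepsilon>0$. Both vectors have unit length, so $a^k\to a$.

(c) We have
$$\sum_{j<k}\|e^j_J\|_1=\|z^k_J-z^1_J\|_1=o(k),\tag{5}$$
and each $j\in E_0$ contributes at least $1/\sqrt n$ to the sum.

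(d) For $i\in I$ we have $(\lambda_i^*/a_i)^2=\|\lambda^*\|_{4/3}^2a_i$. By (4), $e_I^k/\|e^k_I\|\to a_I$ along $k\notin E_0$. For these $k$, it follows that $\|e^k-a\|\le2\|e_J^k\|+o(1)$. By (c) and (5), the averages of $e^k$ converge to $a$. □

### 4.2 Convergence with global minimizers

**Theorem 4.1** *Assume (A1) and (A2), and let each $x_k$ be a global minimizer of $L_k(\cdot,z^k)$ on $X$. Then the algorithm does not stop. There is a set $E\subset\mathbb N$ of density zero, which is empty if (A2⁺) holds, such that the following statements are true.*

*(I) $z^k/\|z^k\|\to\bar a$.*

*(II) The sequence $(\lambda^k)_{k\notin E}$ is bounded. Every accumulation point of $(x_k,\lambda^k)_{k\notin E}$ has the form $(x^*,\bar\lambda(x^*))$, where $x^*$ maximizes $V(\cdot,\bar a)$ over $S^*$.*

*(III) Along $k\notin E$,*
$$M_P-q_k(z^k)\sim\frac{V^*w_k}{2\|z^k\|},\qquad M_P-f(x_k)\sim\frac{V^*w_k}{\|z^k\|}.$$
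*If $w_k\sim Ck^{-\beta}$ with $C>0$ and $\beta\ge0$, the first relation holds along all $k$.*

*(IV) Every sequence $\zeta^k\in\mathbb R^n_+$ with $\|\zeta^k\|\le(1+o(1))\|z^k\|$ satisfies*
$$M_P-q_k(\zeta^k)\ge(1-o(1))\frac{V^*w_k}{2\|z^k\|}.$$

**Proof** Since $D>0$, (2) shows that $\varphi(t\mathbf 1)$ is at least a positive multiple of $t$ for small $t$. By (1), $\Delta_k(z^k)>0$. As $p^k=0$ would imply $\Delta_k(z^k)=0$, the algorithm does not stop.

Statement (IV) follows from Lemma 3.2(a), applied along subsequences on which $\zeta^k/R_k$ converges to a point of $B$. In particular,
$$\liminf_k\Delta_k(z^k)/\tau_k\ge V^*/2.\tag{6}$$

To prove (I), fix $\varepsilon>0$ and put $b:=\bar a+\varepsilon\mathbf 1$. By (6) and Lemma 3.2(b), for large $k$ we have
$$\Delta_k(z^k)>\Delta_k(R_kb)\ge M_P-L_k(x_k,R_kb)=\Delta_k(z^k)-R_k\langle p^k,b-a^k\rangle .$$
Thus $\langle p^k,a^k\rangle<\langle p^k,b\rangle$, and Lemma 4.1(b) gives (I).

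Let $I:=\operatorname{supp}\bar a$. Put $E:=\emptyset$ if (A2⁺) holds. Otherwise let $E$ be the set $E_0$ of Lemma 4.1, which has density zero. By compactness, it suffices to prove (II) and the two relations in (III) along an arbitrary subsequence outside $E$ on which $x_k\to x^*$. Remark 2.1 and Lemma 4.1(a) give $x^*\in S^*$. Write
$$\ell:=\bar\lambda(x^*),\qquad c^k:=c(x_k),\qquad P_k:=\langle z^k,p^k\rangle,$$
so that $M_P-f(x_k)=\Delta_k(z^k)+P_k$.

We claim that
$$\Delta_k(z^k)+P_k\le\langle\ell,c^k\rangle+o(P_k+\tau_k).\tag{7}$$
Under (A2⁺), this follows from Lemmas 2.1(a) and 4.1(a), because
$$\|c^k\|_\infty^2\le2\max\{w_k,\|c^k\|_\infty\}\,P_k/z^k_{i(k)}=o(P_k).$$
Otherwise $i(k)\in I$, so $z^k_{i(k)}$ is at least a fixed positive multiple of $R_k$. Lemma 2.1(b), with the scalar $\ell=\pm1$, gives $\|c^k\|_\infty\le P_k+w_k/(2z^k_{i(k)})=O(P_k+\tau_k)$ for large $k$. Now (7) follows from (A2).

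Define
$$A_k:=\frac{\tau_k}2Q(\ell,a^k),\qquad D_k:=\frac{\tau_k}2Q(\lambda^k-\ell,a^k)\ge\frac{\tau_k}2\|\lambda^k-\ell\|^2 .$$
Since $\ell$ vanishes outside $I$, statement (I) gives $A_k/\tau_k\to V(x^*,\bar a)/2$, and also $|\ell|\le z^k/2$ for large $k$. Lemma 2.1(b), applied with the weights $z^k/2$ and $z^k$ respectively, yields
$$\langle\ell,c^k\rangle\le P_k/2+2A_k,\qquad\langle\ell,c^k\rangle\le P_k+A_k-D_k.$$
The first inequality and (7) show that $P_k=O(\tau_k)$. The second and (7) then give
$$\Delta_k(z^k)+D_k\le\tau_k\big(V(x^*,\bar a)/2+o(1)\big).$$
Compare this with (6), recalling that $V(x^*,\bar a)\le V^*$. We obtain
$$V(x^*,\bar a)=V^*,\qquad\Delta_k(z^k)\sim V^*\tau_k/2,\qquad D_k=o(\tau_k).$$
In particular $\lambda^k\to\ell$. This proves (II) and the first relation in (III).

For $i\in I$ we have $z_i^k\to\infty$. For $i\notin I$ we have $\lambda^k_i\to0$ and $z_i^k\ge z_i^1>0$. Hence (4) eventually applies to every coordinate, and $P_k=\tau_kQ(\lambda^k,a^k)/2$. The triangle inequality for the norm $Q(\cdot,a^k)^{1/2}$ gives $|\sqrt{P_k}-\sqrt{A_k}|\le\sqrt{D_k}$. Therefore $P_k\sim V^*\tau_k/2$, which proves the second relation.

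Finally, suppose that $w_k\sim Ck^{-\beta}$. Let $j=j(k)$ be the largest index outside $E$ with $j\le k$. Then $j/k\to1$ and $|R_k-R_j|\le k-j$, so $\tau_j\sim\tau_k$. The gap does not increase when the weights grow and the width shrinks. Hence $\Delta_k(z^k)\le\Delta_j(z^j)\sim V^*\tau_k/2$, and (6) completes the proof. □

When all solutions have the same multipliers, the min–max problem can be solved explicitly.

**Corollary 4.1** *In Theorem 4.1, suppose that $\Lambda(x)$ does not depend on $x\in S^*$, as is the case when the solution is unique. Let $\lambda^*$ be its least element. Then $\bar\lambda(x)=\lambda^*$, $z^k/k\to a(\lambda^*)$, and along $k\notin E$,*
$$\lambda^k\to\lambda^*,\qquad M_P-q_k(z^k)\sim\frac{\|\lambda^*\|_{4/3}^2\,w_k}{2k},\qquad M_P-f(x_k)\sim\frac{\|\lambda^*\|_{4/3}^2\,w_k}{k}.\tag{8}$$

**Proof** By Lemma 2.2, the pair $(\lambda^*,a(\lambda^*))$ minimizes $Q$ over $\Lambda(x)\times B$. Hence $V^*=\|\lambda^*\|_{4/3}^2$, $\bar a=a(\lambda^*)$ and $\bar\lambda(x)=\lambda^*$. Apply Theorem 4.1 and Lemma 4.1(d). □

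**Remark 4.1** In this setting $\|z^k\|\sim k$. By (IV), no update rule with steps of length at most one and the same widths can improve the constant in the gap, even if it knows the problem in advance. Equal weights can be much worse. Suppose the multiplier is unique and has $s$ nonzero entries of equal size. By Lemma 3.2(a), equal weights of norm $k$ give a gap that is asymptotically larger by a factor of at least $\sqrt{n/s}$.

For convex problems, the description is complete and needs no constraint qualification.

**Corollary 4.2** *Let (P) be convex, and let each $x_k$ be a global minimizer.*

*(i) If $0\in\Lambda$, the algorithm stops at the first iteration.*

*(ii) If $\Lambda\ne\emptyset$ and $0\notin\Lambda$, then (8) holds along all $k$, with $\lambda^*$ the least element of $\Lambda$.*

*(iii) If $\Lambda=\emptyset$, the algorithm does not stop, $\|\lambda^k\|\to\infty$, and $k\,(M_P-q_k(z^k))/w_k\to\infty$.*

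**Proof** In case (i), $f\ge M_P$ on $X$, so $L_1(x_1,z^1)\le M_P$ forces $p^1=0$. Case (ii) follows from Proposition 3.1 and Corollary 4.1.

For (iii), write the penalty term as $\Theta(F(x))$. The function $\Theta$ is convex, $C^1$ and nondecreasing in its last $r$ variables, and $\nabla\Theta(F(x_k))=\lambda^k$. Taking one-sided derivatives along segments from $x_k$, and using the equality case of Lemma 2.1(b), we obtain
$$f(x)+\langle\lambda^k,F(x)\rangle\ge f(x_k)+\langle\lambda^k,c(x_k)\rangle=q_k(z^k)+\frac{\tau_k}2Q(\lambda^k,a^k)\qquad(x\in X).$$
If the algorithm stopped, this would give $0\in\Lambda$. Hence it does not stop, and Remark 2.1 gives $\liminf q_k(z^k)\ge\liminf f(x_k)\ge M_P$. Any accumulation point of $(\lambda^k)$ would therefore lie in $\Lambda$, so $\|\lambda^k\|\to\infty$. Taking $x\in S^*$ and using Lemma 2.2 gives $\Delta_k(z^k)\ge\tau_k\|\lambda^k\|_{4/3}^2/2$. Lemma 4.1(a) finishes the proof. □

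### 4.3 Convergence with stationary points

We now drop global minimization. The points $x_k$ need not even be local minimizers, and the stationarity error may tend to zero arbitrarily slowly.

**Theorem 4.2** *Let $f,h,g$ be $C^1$ on $\mathbb R^d$. Suppose that the algorithm does not stop, that $(x_k)$ is bounded, and that $\nabla_xL_k(x_k,z^k)\to0$. Assume that every accumulation point of $(x_k)$ is feasible and satisfies CRCQ.*

*(I) The sequence $(\lambda^k)$ is bounded, and every accumulation point of $(x_k,\lambda^k)$ is a KKT pair.*

*(II) Suppose that the KKT sets at all accumulation points have the same least element $\lambda^*\ne0$. This holds, in particular, if $x_k\to x^*$ and $\nabla f(x^*)\ne0$. Then, with $a:=a(\lambda^*)$,*
$$\lambda^k\to\lambda^*,\qquad\frac{z^k}k\to a,\qquad\frac{k\,c_i(x_k)}{w_k}\to\frac{\lambda_i^*}{a_i}\quad\text{whenever }\lambda_i^*\ne0 .$$

**Proof** Write $c^k:=c(x_k)$. Whenever $\lambda_i^k\ne0$, we have $F_i(x_k)=c_i^k$, and this number has the sign of $\lambda_i^k$.

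To prove (I), suppose that along a subsequence $x_k\to x^*$, $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\mu$. Then $0\ne\mu\in\mathcal N(x^*)$. Choose an elementary $\nu$ that conforms to $\mu$, with support $C$. For large $k$ we have $\nu_iF_i(x_k)>0$ for every $i\in C$, which contradicts Lemma 2.3. So $(\lambda^k)$ is bounded, and (I) follows by taking limits.

Since $z^k_{i(k)}\to\infty$, (4) gives $\|c^k\|_\infty<w_k$ for large $k$. From now on, the formulas in (4) hold for every coordinate. Put $N:=\|\lambda^*\|_{4/3}$ and $I:=\operatorname{supp}\lambda^*$.

We will use the following observation twice. Suppose that $(x_k,\lambda^k)\to(x^*,\lambda)$ along a subsequence. Then $\lambda-\lambda^*\in\mathcal N(x^*)$. Let $\nu$ be an elementary vector that conforms to $\lambda-\lambda^*$, with support $C$. For large $k$ in the subsequence,
$$\nu_i\big(F_i(x_k)-c_i^k\big)\ge0\qquad(i\in C).\tag{9}$$
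Indeed, $F_i(x_k)\ne c_i^k$ only if $i>m$ and $F_i(x_k)<0=c_i^k$. In that case $\lambda_i^k=0$, which for large $k$ forces $\lambda_i=0$, and hence $\nu_i<0$.

*First claim:*
$$\limsup_k\ \langle\lambda^k-\lambda^*,c^k\rangle/\|c^k\|\le0.\tag{10}$$
We may pass to a subsequence as above. Let $\nu$ be as in (9), and let $0<\varepsilon\le\min_{i\in C}|\nu_i|$. For large $k$, Lemma 2.3 and (9) give
$$\langle\nu,c^k\rangle\le\varepsilon\|F_C(x_k)\|_1-\varepsilon\|F_C(x_k)-c_C^k\|_1\le\varepsilon\|c^k\|_1 .$$
The vector $\lambda-\lambda^*$ is zero or a finite sum of such vectors $\nu$, and $\lambda^k\to\lambda$. This proves (10).

*Second claim:* $a^k\to a$. Put $T_k:=\langle\lambda^k,c^k\rangle$. By (4),
$$\tau_kT_k=\langle a^k,(c^k)^2\rangle,\qquad T_k=\tau_kQ(\lambda^k,a^k).$$
Part (I) implies $\liminf\|\lambda^k\|_{4/3}\ge N$, so Lemma 2.2 gives $T_k\ge(N^2-o(1))\tau_k$. On the other hand, (10), the Cauchy–Schwarz inequality and $Q(\lambda^*,a)=N^2$ give
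$$T_k\le N\langle a,(c^k)^2\rangle^{1/2}+o(\|c^k\|).$$
Consequently,
$$(N^2-o(1))\langle a^k,(c^k)^2\rangle\le T_k^2\le N^2\langle a,(c^k)^2\rangle+o(\|c^k\|^2).$$
Since $p^k=(c^k)^2/(2w_k)$, the hypothesis of Lemma 4.1(b) holds, and the claim follows.

*Third claim:* $\lambda^k\to\lambda^*$. Otherwise, take a subsequence as above with $\lambda\ne\lambda^*$, and let $\nu$ be as in (9). Define $\sigma_i:=\lambda_i^*/a_i$ for $i\in I$, and $\sigma_i:=0$ otherwise. The vector $\sigma$ is a positive multiple of the gradient of $\|\cdot\|_{4/3}^{4/3}$ at $\lambda^*$. By conformity, $\lambda^*+t\nu$ lies in the KKT set at $x^*$ for small $t>0$. Minimality of $\lambda^*$ therefore gives $\langle\nu,\sigma\rangle\ge0$.

For $i\in C$, put $\gamma_i^k:=F_i(x_k)-\tau_k\sigma_i$. By (9) and (4),
$$\operatorname{sign}(\nu_i)\,\gamma_i^k\ge\tau_k\operatorname{sign}(\nu_i)\big(\lambda_i^k/a_i^k-\sigma_i\big).$$
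If $i\in I$, the coefficient of $\tau_k$ on the right tends to $|\lambda_i-\lambda_i^*|/a_i>0$. If $i\notin I$, it is eventually at least $|\lambda_i|/2>0$, because $a_i^k\le1$. So there is $\delta>0$ such that $\operatorname{sign}(\nu_i)\gamma_i^k\ge\delta\tau_k$ for all $i\in C$ and large $k$. It follows that
$$\langle\nu,F(x_k)\rangle=\sum_{i\in C}|\nu_i||\gamma^k_i|+\tau_k\langle\nu,\sigma\rangle\ge\min_{i\in C}|\nu_i|\,\|\gamma^k\|_1>0,$$
while
$$\|F_C(x_k)\|_1\le\|\gamma^k\|_1+\tau_k\|\sigma\|_1\le(1+\|\sigma\|_1/\delta)\|\gamma^k\|_1 .$$
These estimates contradict Lemma 2.3, and the claim is proved.

Lemma 4.1(d) now gives $z^k/k\to a$. The last limit in (II) follows from (4). □

## 5 Examples

In these examples, each $x_k$ is a global minimizer.

### 5.1 The selected multiplier

Minimize $-x$ on $[-1,1]$ subject to $x\le0$ and $2x\le0$. Here $\Lambda=\{\lambda\ge0:\lambda_1+2\lambda_2=1\}$. The quadratic penalty with equal weights selects $(1,2)/5$. By Corollary 4.2, the present method gives
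$$\lambda^k\to(1,8)/17,\qquad M_P-q_k(z^k)\sim w_k/(2\sqrt{17}\,k).$$

### 5.2 Several solutions

Minimize $-x^2$ on $[-2,2]$ subject to $(x^2-1)(x+3)\le0$. The solutions $1$ and $-1$ have multipliers $1/4$ and $1/2$, and Proposition 3.2(ii) applies. Theorem 4.1(II) gives $x_k\to-1$.

Now describe the same feasible set by $x-1\le0$ and $-x-1\le0$. The multipliers become $(2,0)$ and $(0,2)$, so $V(a)=4/\min\{a_1,a_2\}$ and $\bar a=(1,1)/\sqrt2$. Each step adds one to exactly one weight. By Theorem 4.1, each solution attracts asymptotically half of the iterates, and $M_P-q_k(z^k)\sim4w_k/k$. Thus neither $(x_k)$ nor $(\lambda^k)$ need converge when the solutions have different multipliers.

### 5.3 The role of the assumptions

The $\ell_{4/3}$ law can fail when both CRCQ and SOSC at the least multiplier fail. On $[-1,1]^2$, let $f(x)=-x_1-2x_2^2$ and $h(x)=(x_1,\,x_1+x_2^2)$. The origin is the only feasible point. Its KKT set is $\{\lambda:\lambda_1+\lambda_2=1\}$, with least element $(1/2,1/2)$. However, $f=h_1-2h_2$. If $z^1\ge4\cdot\mathbf 1$ and $w_1\le1$, the minimizers of $L_k(\cdot,z^k)$ are the points with $h(x)=(-w_k/z_1^k,\,2w_k/z^k_2)$. Hence $\lambda^k=(-1,2)$ for every $k$.

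The set $E$ in Theorem 4.1 cannot be removed under (A2) alone. Let $X=\{1,2\}\times[0,1]$ and $w_k=1$, with
$$f(1,t)=-t,\quad h(1,t)=(t,0),\qquad f(2,t)=-t^{3/2},\quad h(2,t)=(0,t).$$
Assumptions (A1) and (A2) hold with the multiplier sets $\{(1,0)\}$ and $\{(0,0)\}$ at the two solutions. If only finitely many iterates lay on the second segment, then $z_2^k$ would be bounded and the gap would stay away from zero. So the second solution is an accumulation point, although $V(\cdot,\bar a)$ equals $0<V^*$ there.

## 6 Conclusion

With unit steps, the weights of the rounded weighted-$\ell_1$ method diverge on every infinite run, but the multiplier estimates have identifiable limits. Under (A1) and (A2), and outside a set of iterations of density zero, the method approaches the solutions that are most sensitive in the limiting weights and selects their smallest weighted multipliers. Its duality gap is then asymptotically the best possible for weights of that norm. When the solutions share their multipliers, the selected one has least $\ell_{4/3}$-norm. Under the constant rank condition, this selection also holds for asymptotically stationary iterates that converge to a feasible point where $\nabla f\neq0$.

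Theorem 4.2 assumes that the accumulation points are feasible, and it does not say which KKT point a local solver will find. Explaining the quality of the local solutions reported in [6] remains open.

## References

[1] F. Alvarez, M. Carrasco, and T. Champion, Dual convergence for penalty algorithms in convex programming, *J. Optim. Theory Appl.*, 153, 388–407, 2012.

[2] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin, A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences, *SIAM J. Optim.*, 29, 743–766, 2019.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, *Math. Program.*, 135, 255–273, 2012.

[4] A. Auslender, R. Cominetti, and M. Haddou, Asymptotic analysis for penalty and barrier methods in convex and linear programming, *Math. Oper. Res.*, 22, 43–62, 1997.

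[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] R. S. Burachik, C. Y. Kaya, and C. J. Price, A primal–dual penalty method via rounded weighted-$\ell_1$ Lagrangian duality, *Optimization Online*, version of May 4, 2020.

[7] M. V. Dolgopolik, Exact penalty functions with multidimensional penalty parameter and adaptive penalty updates, arXiv:2102.13632.

[8] M. V. Dolgopolik, A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods, arXiv:2412.14269.

[9] R. Janin, Directional derivative of the marginal function in nonlinear programming, *Math. Program. Study*, 21, 110–126, 1984.

[10] Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky, Gradient descent follows the regularization path for general losses, *Proceedings of the Conference on Learning Theory*, 2020; arXiv:2006.11226.

[11] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

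[12] R. T. Rockafellar, The elementary vectors of a subspace of $\mathbb R^N$, in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 104–127, 1969.

[13] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control*, 12, 268–285, 1974.
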